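# A Short Proof of the Sample Complexity of Second-Best Mechanisms in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a matching market with $d$ agents, independent types in $[0,h]$, and at most $r$ simultaneous trades. Anonymous (2026) showed that $\widetilde\Theta(drh^2/\varepsilon^2)$ samples per agent are necessary and sufficient to learn a truthful, individually rational, ex-ante weakly budget-balanced mechanism whose gains from trade are within $\varepsilon$ of the second best. We give a short, self-contained proof of both bounds. The upper bound covers all Borel distributions and all downward-closed feasibility constraints.

For the upper bound, we iron each empirical marginal and show that the resulting scores certify near-optimality directly under the true distribution. The proof uses no shaded distribution, hybrid argument, or discretization of types. For the lower bound, we use star forests in which all buyers have the same four possible values.

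## 1 Introduction

A matching market has buyers $B$, sellers $S$, a bipartite graph $E\subseteq B\times S$, and a downward-closed family $\mathcal F$ of feasible matchings. Let $d$ be the number of agents and $r$ the size of a largest feasible matching. Values and costs are private, lie in $[0,h]$, and follow a product distribution $D$. A platform that respects incentives, participation, and its own budget cannot in general carry out every efficient trade (Myerson & Satterthwaite, 1983). The largest expected gains from trade (GFT) it can obtain under these constraints is the *second best*, $\mathrm{SB}(D)$.

Suppose the platform knows $D$ only through samples. Shi et al. (2026) determined how many samples are needed to approach the second best in regular bilateral trade. Anonymous (2026) did so for general matching markets.

The latter proof designs mechanisms for a shaded empirical product distribution and then moves between that distribution and $D$. This is delicate, because changing one marginal can change the selected matching and the payments of many agents. We ask: *can the tight bound be proved without comparing two product distributions?*

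| Step | Anonymous (2026) | This paper |
|---|---|---|
| Scores | Shaded empirical marginals | Empirical marginals |
| Lagrangian guarantee | Critical contacts, with contraction and deployment bounds | One estimate per agent, used in both directions |
| Budget balance | Variance-sensitive validation, capped multiplier, binary search | Hoeffding's inequality, one linear program |
| Borel distributions | Rounding, revenue repair, lifting | No separate step |
| Hard instances | Stars with an anchor and rare buyers | Stars with one kind of buyer |

Table 1: The two proofs of Theorem 1.1.

### 1.1 Our Contributions

We give a new proof of the following theorem.

**Theorem 1.1** (Anonymous, 2026). *There is a universal constant $c_0>0$ such that, for $0<\varepsilon\le c_0rh$, learning the second-best GFT to within $\varepsilon$ has worst-case sample complexity $\widetilde\Theta(drh^2/\varepsilon^2)$ per marginal.*

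Theorem 4.3 gives the upper bound for every market, every Borel product distribution, and every failure probability $\gamma\in(0,1)$. Theorem 5.2 gives the lower bound, at failure probability $1/3$, for every possible pair $(d,r)$.

**Empirical scores as a certificate.** The Lagrangian objective of a mechanism is a sum of one term per agent, minus the expected number of trades. Each term is a one-dimensional integral determined by the agent's interim allocation rule under the *true* distribution. We keep this rule fixed, pass to the agent's empirical marginal, apply Myerson's ironing inequality, and pass back. The rule is unknown, but it is monotone, so uniform convergence for monotone functions justifies both passages. Up to a small error, the objective of any mechanism is then at most the expected weight of its matching under the empirical scores. The mechanism that maximizes this weight attains the bound.

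**Balancing the budget.** By the minimax theorem, some mixture of the learned mechanisms nearly matches any given budget-balanced mechanism in both GFT and revenue. A linear program on fresh samples finds a good mixture. The revenue margin it needs comes from the same certificate, applied to one side of the market at a time.

**The lower bound.** We keep the star forests and the common multiplier of Anonymous (2026), but remove the anchor buyers. One calculation then covers all stars, including single edges.

### 1.2 Related Work

**Gains from trade.** Brustle et al. (2017) developed the virtual-surplus approach to two-sided markets and bounded the second best by two one-sided mechanisms. We use their split in Lemma 4.1. The fact that a matched agent keeps her partner when she improves her report appears in Babaioff et al. (2026) and Bei et al. (2026). For bilateral trade, Shi et al. (2026) optimize subject to an empirical revenue margin, and justify the margin by mixing in a posted-spread mechanism. Section 4 follows that plan.

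From Anonymous (2026) we take the common coordinates for buyers and sellers, the idea of learning a family of Lagrangian mechanisms and validating them on fresh samples, the form of Lemma 4.1, and the outline of the lower bound. That paper contains the only earlier proof of Theorem 1.1 that we know. Our comparison is with its main text, since its appendices were not available to us. It also gives an instance-dependent Lagrangian error bound and a search that evaluates only logarithmically many mechanisms. Neither is part of Theorem 1.1, and we do not reprove them. Our learner evaluates $\widetilde O(rh/\varepsilon)$ mechanisms.

**Learning auctions from samples.** Cole & Roughgarden (2014) and Roughgarden & Schrijvers (2016) iron empirical revenue curves. Guo et al. (2019) obtained tight bounds for matroids using shaded distributions, and Guo et al. (2021) removed the shading for strongly monotone problems. The closest technique to ours is that of Chen et al. (2023), who obtain $\widetilde O(nk/\varepsilon^2)$ for downward-closed auctions with $n$ bidders and rank $k$. They bound, bidder by bidder, how much the virtual values of a dominated prior overestimate true revenue, and sum the errors using the rank. Lemma 3.6 of their arXiv version is the counterpart of our inequality (3.4). We prove both directions at once for unshaded scores, which removes the need to compare the optimal values of two priors.

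## 2 Preliminaries

### 2.1 Model and Benchmark

Let $A=B\cup S$, $d=|A|$, and $r=\max_{N\in\mathcal F}|N|\ge1$. Necessarily $d\ge2r$. Buyer $i$ has value $v_i$ and seller $j$ has cost $c_j$. Types and reports range over $[0,h]$, and utilities are quasilinear. A mechanism $M$ chooses a possibly random matching $N\in\mathcal F$ and transfers. Its GFT is $\mathrm{GFT}(M)=\mathbb E\sum_{(i,j)\in N}(v_i-c_j)$. Its revenue $\mathrm{Rev}(M)$ is the expected payment of the buyers minus the expected receipt of the sellers. Both expectations are under $D$.

Call $M$ *admissible* if it is Bayesian incentive compatible and interim individually rational (IR) under $D$. Call it *weakly budget balanced* (WBB) if $\mathrm{Rev}(M)\ge0$. Then
$$\mathrm{SB}(D)=\sup\{\mathrm{GFT}(M): M\text{ is admissible and WBB}\}.$$
A *mixture* draws one mechanism before seeing the reports. Mixing preserves admissibility and averages GFT and revenue. A mixture of deterministic dominant-strategy incentive-compatible (DSIC) mechanisms is *universally DSIC*.

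A learner sees $m$ independent samples of each marginal. Its output $\widehat M$ must always be universally DSIC and ex-post IR. With probability at least $1-\gamma$, it must also be WBB and satisfy $\mathrm{GFT}(\widehat M)\ge\mathrm{SB}(D)-\varepsilon$. By rescaling, we take $h=1$ until Section 5.

### 2.2 Score Mechanisms

**Common coordinates.** Put $y_i=v_i$ for buyers and $y_j=1-c_j$ for sellers. Let $F_a$ be the law of $y_a$, and write $\mathbb E_a[g]=\int g(y)\,dF_a(y)$. Let $\pi_i$ be the payment of buyer $i$, and let $\pi_j$ be $\mathbf 1\{j\text{ is matched}\}$ minus the receipt of seller $j$. Every agent then has utility $y_a\mathbf 1\{a\text{ is matched}\}-\pi_a$, and the realized revenue is $\sum_a\pi_a-|N|$.

Fix an admissible mechanism. Let $U_a$ be the expected utility of agent $a$. Her *interim allocation* $x_a(y)$ is the probability that she is matched when she reports $y$ and the other reports follow $D$. Then
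$$\mathrm{GFT}=\sum_a\mathbb E_a[yx_a]-\mathbb E|N|,\qquad \mathrm{Rev}=\mathrm{GFT}-\sum_aU_a,\qquad \sum_a\mathbb E_a[x_a]\le2r.\tag{2.1}$$
By the envelope formula (Myerson, 1981), $x_a$ is nondecreasing and the interim utility of type $y$ is $u_a(0)+\int_0^yx_a$, where $u_a(0)\ge0$. Hence
$$U_a\ge\mathbb E_a\Big[\int_0^yx_a(t)\,dt\Big].\tag{2.2}$$
Conversely, take a deterministic rule under which a matched agent stays matched when she raises $y_a$. Its *threshold payments* set $\pi_a$ to the infimum of her winning reports if she is matched, and to zero otherwise. They make the rule DSIC and ex-post IR, with equality in (2.2).

**Scores.** A *score* is a nondecreasing function $s_a:[0,1]\to(-\infty,1]$. Given a score for each agent, let edge $(i,j)$ have weight $s_i(y_i)+s_j(y_j)-1$. Fix an ordering of $\mathcal F$ in which smaller matchings come first. The *score mechanism* selects the first matching of maximum weight and charges threshold payments. Its realized GFT and revenue lie in $[-r,r]$.

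**Lemma 2.1.** *In a score mechanism, every selected edge has positive weight, so an agent with score at most zero is never matched. If a matched agent raises her report, the selected matching does not change. In particular, the mechanism is DSIC and ex-post IR.*

*Proof.* Deleting an edge of nonpositive weight gives an earlier feasible matching of at least the same weight. Raising $y_a$ adds the same nonnegative amount to all matchings that cover $a$, and nothing to the others. ∎

**Ironing.** Let $\mathcal X$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$. For $\alpha\in[0,1]$ and $x\in\mathcal X$, define
$$(T_\alpha x)(y)=yx(y)-\alpha\int_0^yx(t)\,dt=(1-\alpha)\,yx(y)+\alpha\int_0^y\big(x(y)-x(t)\big)\,dt.$$
The two expressions show that $T_\alpha x\le x$ and $T_\alpha x\in\mathcal X$. The next lemma is standard ironing, with negative scores replaced by zero. Appendix A proves it in this form.

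**Lemma 2.2** (cf. Myerson, 1981; Elkind, 2007). *For every finitely supported distribution $F$ on $[0,1]$ and every $\alpha\in[0,1]$, there is a score $s\in\mathcal X$ such that*
$$\mathbb E_F[T_\alpha x]\le\mathbb E_F[sx]\qquad\text{for all }x\in\mathcal X.$$
*Equality holds if $x$ is constant on each level set of $s$ and vanishes where $s=0$.*

## 3 Certifying the Lagrangian Frontier

For an admissible mechanism and $\alpha\in[0,1]$, define the *contribution* of agent $a$ as $P_a^\alpha=\mathbb E_a[yx_a]-\alpha U_a$. In particular, $P_a^1=\mathbb E[\pi_a]$. By (2.1), the Lagrangian objective is
$$\mathcal L_\alpha(M):=(1-\alpha)\,\mathrm{GFT}(M)+\alpha\,\mathrm{Rev}(M)=\sum_aP_a^\alpha-\mathbb E|N|.\tag{3.1}$$

Fix an accuracy $\eta\in(0,r]$, to be chosen in Section 4, and draw
$$n=\Big\lceil\frac{432\,dr}{\eta^2}\ln\frac{100\,d^2}{\eta\gamma}\Big\rceil$$
training samples from each marginal. Write $\widehat{\mathbb E}_a$ for the average over the samples of agent $a$. Let $s_a^\alpha$ be the score that Lemma 2.2 gives for her empirical distribution. Let $M_\alpha$ be the score mechanism with scores $(s_a^\alpha)_{a\in A}$.

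We use only one property of the training samples. It is a routine consequence of Bernstein's inequality, proved in Appendix B.

**Lemma 3.1** (cf. Guo et al., 2019, Lemma 5). *With probability at least $1-\gamma/2$, for all $a\in A$ and all $g\in\mathcal X$,*
$$\big|\widehat{\mathbb E}_a[g]-\mathbb E_a[g]\big|\le\frac{\eta}{6r}\Big(\mathbb E_a[g]+\frac rd\Big).\tag{3.2}$$

Call this the *training event*. Since (3.2) holds for all $g$ at once, it applies to functions that depend on the samples or on $D$. The next lemma is the main step of the proof.

**Lemma 3.2.** *On the training event, for every $\alpha\in[0,1]$, every $A'\subseteq A$, and every admissible mechanism,*
$$\sum_{a\in A'}P_a^\alpha\le\sum_{a\in A'}\mathbb E_a[s_a^\alpha x_a]+\eta.\tag{3.3}$$
*If it is a score mechanism in which each $a\in A'$ has score $s_a^\alpha$, then also*
$$\sum_{a\in A'}P_a^\alpha\ge\sum_{a\in A'}\mathbb E_a[s_a^\alpha x_a]-\eta.\tag{3.4}$$

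*Proof.* Let $\Delta_a=\frac{\eta}{6r}(\mathbb E_a[x_a]+r/d)$. By (2.1), $\sum_a2\Delta_a\le\eta$. The functions $T_\alpha x_a$ and $s_a^\alpha x_a$ belong to $\mathcal X$ and are at most $x_a$, so each has error at most $\Delta_a$ in (3.2). Applying (2.2), (3.2), Lemma 2.2, and (3.2) in turn gives
$$P_a^\alpha\ \le\ \mathbb E_a[T_\alpha x_a]\ \le\ \widehat{\mathbb E}_a[T_\alpha x_a]+\Delta_a\ \le\ \widehat{\mathbb E}_a[s_a^\alpha x_a]+\Delta_a\ \le\ \mathbb E_a[s_a^\alpha x_a]+2\Delta_a.$$
Summing over $A'$ proves (3.3).

For a score mechanism, the first step is an equality because payments are thresholds. If $a$ has score $s_a^\alpha$, then $x_a(y)$ depends only on $s_a^\alpha(y)$, and it vanishes where this score is zero. So the third step is also an equality. Using the other direction of (3.2) in the two remaining steps gives $P_a^\alpha\ge\mathbb E_a[s_a^\alpha x_a]-2\Delta_a$, which proves (3.4). ∎

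**Lemma 3.3.** *On the training event, $\mathcal L_\alpha(M_\alpha)\ge\mathcal L_\alpha(M)-2\eta$ for every $\alpha\in[0,1]$ and every admissible $M$.*

*Proof.* For any mechanism, $\sum_a\mathbb E_a[s_a^\alpha x_a]-\mathbb E|N|$ is the expected weight of its matching under the scores $s^\alpha_a$. Call it $W(M)$. Since $M_\alpha$ maximizes the weight at every profile, (3.1) and Lemma 3.2 give
$$\mathcal L_\alpha(M)\le W(M)+\eta\le W(M_\alpha)+\eta\le\mathcal L_\alpha(M_\alpha)+2\eta.\qquad∎$$

## 4 From the Frontier to a Balanced Budget

Revenue can only be estimated, so the learner must aim for a small surplus. The next lemma will show that this costs little GFT. Let $R^\star\ge0$ be the supremum of the revenue over admissible mechanisms, and put $\Lambda=2+\ln(r/\eta)$.

**Lemma 4.1.** *On the training event, $\mathrm{SB}(D)\le2\Lambda(R^\star+\eta)$.*

*Proof.* For $t\in[0,1]$, consider the score mechanism that gives each seller $j$ the score $s_j^1$ and each buyer $i$ the score $y_i-t$. Let $N_t$ be its matching and $V(t)$ the weight of that matching. Both depend on the profile.

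Let $(i,j)\in N_t$. By Lemma 2.1, every winning report of $i$ selects this same edge and gives it positive weight. Hence $\pi_i\ge1+t-s_j^1(y_j)$. For the sellers, (3.4) with $\alpha=1$ and $A'=S$ gives
$$\mathbb E\sum_{j\in S}\pi_j\ge\mathbb E\sum_{(i,j)\in N_t}s_j^1(y_j)-\eta.$$
The revenue is therefore at least $t\,\mathbb E|N_t|-\eta$, so $t\,\mathbb E|N_t|\le R^\star+\eta$.

At each profile, $V$ is a maximum of finitely many affine functions of $t$. Its slope is $-|N_t|$ at all but finitely many points, and $V(1)=0$. Splitting the integral at $\eta/r$, we get
$$\mathbb E\,V(0)=\int_0^1\mathbb E|N_t|\,dt\le\eta+(R^\star+\eta)\ln\frac r\eta.$$

Now take any admissible WBB mechanism. By (2.1), and by (3.3) with $\alpha=1$ and $A'=S$,
$$\mathrm{GFT}-\sum_{j\in S}U_j\le\mathbb E\sum_{(i,j)\in N}\big(y_i+s_j^1(y_j)-1\big)+\eta\le\mathbb E\,V(0)+\eta\le\Lambda(R^\star+\eta).$$
Buyers and sellers are symmetric in the common coordinates, so the same bound holds for $\mathrm{GFT}-\sum_{i\in B}U_i$. The two left sides add up to $\mathrm{GFT}+\mathrm{Rev}\ge\mathrm{GFT}$. ∎

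Let $K=\lceil2r/\eta\rceil$, and call $M_0,M_{1/K},\dots,M_1$ the *candidates*.

**Lemma 4.2.** *On the training event, for every admissible WBB mechanism $M$, some mixture of the candidates has GFT at least $\mathrm{GFT}(M)-3\eta$ and revenue at least $\mathrm{Rev}(M)-3\eta$.*

*Proof.* Given $\alpha\in[0,1]$, choose a candidate $M_\beta$ with $|\alpha-\beta|\le1/(2K)$. The GFT and revenue of both $M$ and $M_\beta$ lie in $[-r,r]$. So $\mathcal L_\alpha(M_\beta)-\mathcal L_\alpha(M)$ differs from $\mathcal L_\beta(M_\beta)-\mathcal L_\beta(M)$ by at most $4r/(2K)\le\eta$. By Lemma 3.3,
$$\min_{\alpha\in[0,1]}\ \max_{\mu}\ \big(\mathcal L_\alpha(\mu)-\mathcal L_\alpha(M)\big)\ge-3\eta,$$
where $\mu$ ranges over mixtures of the candidates. The expression is affine in each of $\alpha$ and $\mu$. By von Neumann's minimax theorem, a single $\mu$ works for all $\alpha$. Take $\alpha=0$ and $\alpha=1$. ∎

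> **Algorithm 1**
>
> 1. Set $\eta=\varepsilon/(400\ln(2r/\varepsilon))$. Build the candidates from $n$ training samples per marginal.
> 2. Form $n$ independent type profiles from $n$ fresh samples per marginal. For a mixture $\mu$ of the candidates, let $\widehat G(\mu)$ and $\widehat R(\mu)$ be its average GFT and revenue on these profiles.
> 3. Return a mixture that maximizes $\widehat G(\mu)$ subject to $\widehat G(\mu)\ge\eta$ and $\widehat R(\mu)\ge\eta$. If this linear program is infeasible, return the no-trade mechanism.

**Theorem 4.3** (Upper bound). *For every market, every product of Borel distributions on $[0,h]$, every $0<\varepsilon\le rh$, and every $\gamma\in(0,1)$, Algorithm 1 uses*
$$O\Big(\frac{drh^2}{\varepsilon^2}\,\ln^2\frac{2rh}{\varepsilon}\,\ln\frac{drh}{\varepsilon\gamma}\Big)$$
*samples per marginal. Its output $\widehat M$ is always universally DSIC and ex-post IR. With probability at least $1-\gamma$, it satisfies $\mathrm{Rev}(\widehat M)\ge0$ and $\mathrm{GFT}(\widehat M)\ge\mathrm{SB}(D)-\varepsilon$.*

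*Proof.* The algorithm uses $2n$ samples per marginal, and the incentive properties follow from Lemma 2.1. The choice of $\eta$ gives $\Lambda\le8+2\ln(2r/\varepsilon)\le14\ln(2r/\varepsilon)$, and hence $23\Lambda\eta\le\varepsilon$.

Condition on the training samples. The candidates have $2(K+1)\le8r/\eta$ estimates in total, each an average of $n$ independent variables in $[-r,r]$. By Hoeffding's inequality, each errs by more than $\eta$ with probability at most $2e^{-n\eta^2/(2r^2)}$. Since $r\le d$, these probabilities sum to at most $\gamma/2$. So with probability at least $1-\gamma$, the training event holds and the estimates of all mixtures are accurate to within $\eta$. Assume this from now on.

The output has nonnegative GFT and revenue, whether or not the program is feasible. This finishes the proof if $\mathrm{SB}(D)\le20\Lambda\eta$.

Otherwise, Lemma 4.1 gives $R^\star>\mathrm{SB}(D)/(4\Lambda)$. Let $\omega=20\Lambda\eta/\mathrm{SB}(D)<1$, and define a mixture $M$ as follows. With probability $\omega$, run an admissible mechanism with revenue at least $\mathrm{SB}(D)/(4\Lambda)$. With the remaining probability, run an admissible WBB mechanism with GFT at least $\mathrm{SB}(D)-\eta$. Since $\mathrm{GFT}\ge\mathrm{Rev}$ for admissible mechanisms,
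$$\mathrm{GFT}(M)\ge\mathrm{Rev}(M)\ge5\eta,\qquad \mathrm{GFT}(M)\ge\mathrm{SB}(D)-20\Lambda\eta-\eta.$$
Lemma 4.2 gives a mixture $\mu$ of the candidates with $\widehat R(\mu)\ge\mathrm{Rev}(M)-4\eta\ge\eta$ and $\widehat G(\mu)\ge\mathrm{GFT}(M)-4\eta\ge\eta$. Thus the program is feasible, and its solution satisfies
$$\mathrm{GFT}(\widehat M)\ge\widehat G(\mu)-\eta\ge\mathrm{SB}(D)-(20\Lambda+6)\eta\ge\mathrm{SB}(D)-\varepsilon.\qquad∎$$

## 5 The Lower Bound

We return to values and costs, and rescale so that $h=55$.

**Star forest construction.** Given $d\ge2r$, let $k=\lfloor d/r\rfloor-1$, so that $k\ge d/(3r)$. Take $r$ disjoint stars, each with one seller and $k$ buyers, and let every matching be feasible. Any remaining agents are isolated buyers of value zero, whom we ignore. This market has $d$ agents and maximum matching size $r$.

Let $p=1/(10k)$ and $0<\delta\le1/2$. For $\zeta\in\{\pm1\}^{kr}$, define $D_\zeta$ as follows. Each seller has cost $0$ or $50$ with equal probability. Buyer $i$ has
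$$\Pr[v_i=55]=\Pr[v_i=6]=p,\qquad\Pr[v_i=1]=(1+\zeta_i\delta)p,$$
and value $0$ otherwise.

Let $\mathcal E_i$ be the event that $v_i=1$, the other buyers in her star have value $0$, and her seller has cost $0$. On this event, we say that a mechanism *errs* if it matches $i$ when $\zeta_i=-1$, or leaves her unmatched when $\zeta_i=+1$. Let $e_i(M)$ be the probability that $M$ errs under $D_\zeta$, conditional on $\mathcal E_i$.

**Lemma 5.1.** *If $M$ is admissible and WBB under $D_\zeta$, then*
$$\mathrm{SB}(D_\zeta)-\mathrm{GFT}(M)\ge\frac{\delta}{40k}\sum_ie_i(M).$$

*Proof.* We bound the Lagrangian at $\alpha=1/10$, show that the bound is attained at zero revenue, and then read off the cost of each error.

*The bound.* Write interim allocations as functions of values and costs. By (2.2) and monotonicity,
$$U_i\ge p\big(10\,x_i(1)+49\,x_i(6)\big),\qquad U_j\ge25\,x_j(50).\tag{5.1}$$
Substituting into $\mathcal L_{1/10}=\mathrm{GFT}-\frac1{10}\sum_aU_a$ gives
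$$\mathcal L_{1/10}(M)\le\mathbb E\,w(N),\qquad w(N):=\sum_{(i,j)\in N}\big(b_i(v_i)-1.1\,c_j\big),\tag{5.2}$$
where
$$b_i(0)=0,\qquad b_i(1)=\frac{\zeta_i\delta}{1+\zeta_i\delta},\qquad b_i(6)=1.1,\qquad b_i(55)=55.$$
Let $W^\star=\mathbb E\max_Nw(N)$. Note that a trade between value $55$ and cost $50$ has weight zero.

*Attaining it at zero revenue.* We define two mechanisms with threshold payments. Both round reported values down to $\{0,1,6,55\}$. In both, a seller who reports cost $0$ trades with the buyer of largest positive $b_i(v_i)$ in her star, if there is one, with ties broken by index. The *closed* mechanism makes no other trades. In the *open* mechanism, a seller who reports a cost in $(0,50]$ trades with the first buyer of value $55$ in her star, if there is one. Both rules are monotone, satisfy (5.1) with equality, and maximize $w$ at every profile in the support. So both have $\mathcal L_{1/10}=W^\star$.

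The closed mechanism pays the sellers nothing, so its revenue is nonnegative. For the open mechanism, consider one star. Let $q\ge kp-\binom k2p^2\ge0.095$ be the probability that one of its buyers has value $55$.

- The seller receives $50$ if there is such a buyer, and nothing otherwise.
- At cost $50$, the buyers pay $55q$ in expectation.
- At cost $0$, a trade occurs with probability at most $4kp=0.4$. The winner pays at most $6$ unless two buyers have value at least $6$, which has probability at most $\binom k2(2p)^2\le0.02$. So the buyers pay at most $6(0.4)+55(0.02)=3.5$ in expectation.

The revenue of each star is thus at most $\frac12(55q+3.5)-50q<0$. Some mixture of the two mechanisms therefore has revenue exactly zero. Its GFT is $W^\star/0.9$, so $0.9\,\mathrm{SB}(D_\zeta)\ge W^\star$.

*The cost of errors.* Since $\mathrm{Rev}(M)\ge0$, (5.2) gives
$$0.9\big(\mathrm{SB}(D_\zeta)-\mathrm{GFT}(M)\big)\ge W^\star-\mathcal L_{1/10}(M)\ge\mathbb E\Big[\max_{N'}w(N')-w(N)\Big].$$
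The quantity in brackets is a sum of nonnegative shortfalls, one for each star. Within a star, the events $\mathcal E_i$ are disjoint, and an error on $\mathcal E_i$ causes a shortfall of $|b_i(1)|$. Finally,
$$\Pr[\mathcal E_i]\,|b_i(1)|\ge\tfrac12(1-4kp)\,p\delta\ge\frac{\delta}{40k}.\qquad∎$$

**From errors to samples.** We finish with Assouad's argument (see Tsybakov, 2009).

**Theorem 5.2** (Lower bound). *Let $d\ge2r$ and $0<\varepsilon\le10^{-6}rh$. A learner for the star forest that succeeds with probability at least $2/3$ on every $D_\zeta$ needs $m=\Omega(drh^2/\varepsilon^2)$ samples per marginal.*

*Proof.* With $h=55$, set $\delta=1000\varepsilon/r\le1/2$. When the learner succeeds, Lemma 5.1 shows that the average of $e_i(\widehat M)$ over the $kr$ buyers is at most $40\varepsilon/(r\delta)=1/25$. This average never exceeds $1$. So for every $\zeta$, its expectation is at most $1/3+1/25<3/8$. Averaging over $\zeta$, we find a buyer $i$ and signs $\zeta_{-i}$ such that the two values of $\mathbb E\,e_i(\widehat M)$, for $\zeta_i=\pm1$, sum to less than $3/4$.

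This gives a test for $\zeta_i$. Run the learner, draw a profile conditioned on $\mathcal E_i$, and answer $+1$ exactly when $\widehat M$ matches $i$. The conditional law of the profile does not depend on $\zeta_i$, so the test can draw it. The two error probabilities sum to less than $3/4$. Hence the two laws of the samples have total variation distance at least $1/4$.

The two distributions differ only in the marginal of buyer $i$, by $2p\delta$ at each of the values $0$ and $1$. These values have masses at least $1/2$ and $p/2$. For one sample, therefore,
$$\mathrm{KL}\le\chi^2\le(2p\delta)^2\Big(2+\frac2p\Big)\le10p\delta^2=\frac{\delta^2}k.$$
Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$, applied to the $m$ samples gives $1/8\le m\delta^2/k$. Thus $m\ge k/(8\delta^2)=\Omega(dr/\varepsilon^2)$. Undoing the rescaling restores the factor $h^2$. ∎

Theorems 4.3 and 5.2 prove Theorem 1.1 with $c_0=10^{-6}$.

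## AI Use Statement

This paper, including its proofs, was written by an AI system. It has not been independently refereed.

## A Proof of Lemma 2.2

An *upper interval* is a set $I$ of the form $[t,1]$ or $(t,1]$. For such a set,
$$(T_\alpha\mathbf 1_I)(y)=\big((1-\alpha)y+\alpha t\big)\mathbf 1_I(y).$$
Every $x\in\mathcal X$ equals $\int_0^1\mathbf 1\{x>u\}\,du$, and each set $\{x>u\}$ is an upper interval. If $x$ meets the equality condition of the lemma, so do these indicators. By linearity, it suffices to treat $x=\mathbf 1_I$.

Let $z_1>\dots>z_L$ be the support of $F$. Put $q_0=\rho_0=0$, and let
$$q_\ell=F([z_\ell,1]),\qquad \rho_\ell=\mathbb E_F\big[T_\alpha\mathbf 1_{[z_\ell,1]}\big]\le q_\ell.$$
Let $C$ be the least nondecreasing concave function on $[0,1]$ with $C(q_\ell)\ge\rho_\ell$ for $0\le\ell\le L$. The identity is one such function, so $0\le C(q)\le q$. By minimality, $C$ is linear on each $[q_{\ell-1},q_\ell]$. Its slopes satisfy
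$$1\ge\sigma_1\ge\dots\ge\sigma_L\ge\sigma_{L+1}:=0.$$
If $\sigma_\ell>\sigma_{\ell+1}$, then $C(q_\ell)=\rho_\ell$, since otherwise this vertex could be lowered slightly.

Set $s(y)=\sigma_\ell$ when $z_\ell$ is the largest support point not exceeding $y$, and $s(y)=0$ when $y<z_L$. Then $s\in\mathcal X$. If $I$ contains no support point, both sides of the claimed inequality vanish. Otherwise, let its support points be $z_1,\dots,z_\ell$. Its left endpoint is at most $z_\ell$, so
$$\mathbb E_F[T_\alpha\mathbf 1_I]\le\rho_\ell\le C(q_\ell)=\mathbb E_F[s\mathbf 1_I].$$
If $I$ is a nonempty union of level sets on which $s>0$, then $I=[z_\ell,1]$ for some $\ell$ with $\sigma_\ell>\sigma_{\ell+1}$. Both inequalities are then equalities. ∎

## B Proof of Lemma 3.1

Put $\theta=\eta/(6r)$, $\nu=r/d$, and $J=\lceil4/(\theta\nu)\rceil\le25d/\eta$. Since $g=\int_0^1\mathbf 1\{g>u\}\,du$, it suffices to prove (3.2) for indicators of upper intervals.

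Generate the samples of agent $a$ as $Q(\xi_1),\dots,Q(\xi_n)$, where $Q$ is the nonincreasing quantile function of $F_a$ and the $\xi_\ell$ are independent and uniform on $(0,1)$. Let $H(q)$ be the fraction of the $\xi_\ell$ that are at most $q$. Bernstein's inequality (Boucheron et al., 2013) states that
$$\Pr\big[|H(q)-q|>t\big]\le2\exp\Big(-\frac{nt^2}{2q+2t/3}\Big).$$
For $t=\theta(q+\nu)/2$, the right side is at most $2e^{-n\theta^2\nu/12}=2e^{-n\eta^2/(432dr)}$. Take a union bound over the $d$ agents and the $J$ positive multiples of $1/J$ in $[0,1]$. With probability at least $1-\gamma/2$, every agent has $|H(q)-q|\le\theta(q+\nu)/2$ at every grid point $q\in\{0,1/J,\dots,1\}$, and no $\xi_\ell$ is a grid point.

Let $I$ be an upper interval and $q=F_a(I)$. Then $Q^{-1}(I)$ is an interval with endpoints $0$ and $q$. So $\widehat{\mathbb E}_a[\mathbf 1_I]$ lies between the values of $H$ at the grid points on either side of $q$. Therefore
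$$\big|\widehat{\mathbb E}_a[\mathbf 1_I]-q\big|\le\frac1J+\frac\theta2\Big(q+\frac1J+\nu\Big)\le\theta(q+\nu).\qquad∎$$
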